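# The Rigidity of the Binary Space Partitioning-Tree Relational Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Space partition models for relational data place $n$ nodes at hidden random coordinates. When the cuts are axis-aligned, the randomness of these coordinates prevents any method from locating a cut more precisely than $n^{-1/2}$. We prove that the oblique cuts of the Binary Space Partitioning (BSP)-Tree process remove this barrier. We identify a geometric property, rigidity, that a BSP-Tree partition has with probability tending to one as its budget grows. For every rigid partition, one polynomial-time algorithm recovers the graphon and all hidden coordinates from a single network at rate $\log n/n$. Up to a rescaling of the two axes, it recovers the cut lines at rate $n^{-3/2}\log^3 n$, which is faster than the inverse square root of the number of observed entries. The coordinate rate is sharp, and the rate for the lines is sharp up to logarithms. The posterior of the BSP-Tree relational model contracts at the same rates for almost every rigid partition.

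## 1 Introduction

Many relational models start from a partition of the unit square. Each row and each column of the data matrix receives a hidden uniform coordinate, and each relation is drawn with the intensity of the block in which its two coordinates fall. The infinite relational model [12] uses a grid, and the Mondrian process [18] uses nested axis-aligned cuts. Fan, Li and Sisson [4] introduced the BSP-Tree process to allow oblique cuts. They inferred the partition and the coordinates jointly, and reported better link prediction. We ask how accurately the partition and the coordinates can be inferred.

The standard obstacle comes from the coordinates. Even if the order of the nodes is known exactly, a normalized rank differs from the corresponding coordinate by about $n^{-1/2}$. For axis-aligned partitions this error is unavoidable. For oblique partitions it is visible in the experiments of [4], where straight cuts look curved once the matrix is displayed in rank order.

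We show that this bending can be undone. All cuts are bent by the same two functions, namely the empirical distribution functions of the row and column coordinates. When enough cuts overlap, only one pair of functions straightens them all, and that pair is determined in a stable way. We call such partitions *rigid*. Three cuts can already suffice, and a BSP-Tree partition with a large budget is rigid with high probability.

The optimal rates are as follows, up to logarithmic factors.

| Target | Axis-aligned partition | Rigid partition |
|---|---|---|
| Coordinates of the nodes | not consistently estimable | $n^{-1}$ |
| Cut lines | $n^{-1/2}$ | $n^{-1}$ |
| Cut lines up to rescaling the axes | $n^{-1/2}$ in general | $n^{-3/2}$ |

Our estimator needs no knowledge of the number of blocks, their shapes or their intensities. The same rates hold for the posterior under the prior of [4], with uniform or weighted oblique directions.

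## 2 Related Work

The BSP-Tree process is the planar case of the STIT tessellation of Nagel and Weiss [15]. The survey [5] lists posterior concentration for such partition priors as an open direction. Contraction rates are known for Bayesian regression trees [17], including rotated ones [9], but there the coordinates are observed.

In graphon estimation, Gao, Lu and Zhou [6] found optimal rates for the matrix of link probabilities. Estimating the graphon as a function is harder. Klopp, Tsybakov and Verzelen [13] showed that the unknown design causes an additional error, already for two blocks. See also [14]. This is the $n^{-1/2}$ barrier above.

The closest work concerns graphons with sharp boundaries. Janssen and Smith [11] recover the *order* of the nodes with normalized error $n^{-1+\epsilon}$, and Janssen, Lin and Smith [10] extend this result. Both papers emphasize that, in their model classes, the *coordinates* remain subject to the $n^{-1/2}$ barrier. Graf, Carpentier and Verzelen [8] give optimal polynomial-time level set estimates for permuted bi-isotonic matrices. Dani, Díaz, Hayes and Moore [2] reconstruct planar random geometric graphs with a known connection rule, reaching error $\sqrt{\log n/n}$ in the unit square.

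Our first two estimation steps adapt known ideas: neighbourhood smoothing [19] and iterated local comparison [8, 11]. The use of commutators of maps near the identity comes from one-dimensional dynamics [7, 16]. The passage from an estimator to the posterior follows Doob [3]. To our knowledge, the rigidity of polygonal graphons and the resulting rates are new.

## 3 Rigid Partitions

### 3.1 Generation of the relational data

A *model* consists of a partition of $[0,1]^2$ into closed convex polygons $B_1,\dots,B_K$ with disjoint nonempty interiors, together with distinct intensities $p_1,\dots,p_K\in[0,1]$. Its graphon $W$ equals $p_k$ on $B_k$. The data are generated in two steps:

1. Draw independent uniform coordinates $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n\in[0,1]$.
2. Given these, draw independent relations $R_{ij}\sim\mathrm{Bernoulli}(W(\xi_i,\eta_j))$.

Only $R$ is observed. Reflecting either axis does not change its law, so recovery is always understood up to these reflections.

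The BSP-Tree prior has a budget $\tau$ and a weight function $\omega$ on directions. Throughout, $\omega$ is positive and bounded, and $\omega\equiv1$ is the uniform case. Let $\Lambda=\omega(\theta)\,d\theta\,du$ be the measure on lines with normal direction $\theta$ and offset $u$, and let $[B]$ be the set of lines meeting $B$. Until time $\tau$, each block $B$ is independently cut at rate $\Lambda([B])$, by a line drawn from $\Lambda$ restricted to $[B]$. The intensities are independent Beta variables.

We use the self-consistency of this process [4, 15]: its restriction to a convex subpolygon is the same process run on that subpolygon.

### 3.2 Definitions and notations

An *edge* is an intersection of two blocks that has positive length. A model is *oblique* if no edge is parallel to an axis. Each edge $e$ then lies on the graph of an affine function $g_e$ with slope $s_e\ne0$. Let $X$ and $Y$ be the two axes, regarded as disjoint copies of $[0,1]$.

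**Moves.** Each edge gives two *moves*, $g_e$ from $X$ to $Y$ and $g_e^{-1}$ from $Y$ to $X$. The domain of $g_e$ consists of those $x$ for which $(x,g_e(x))$ lies on $e$ and in no third block, and $0<g_e(x)<1$. The domain of $g_e^{-1}$ is defined symmetrically.

Thus a domain is the open projection of the edge, possibly together with an endpoint $0$ or $1$. It is relatively open in its axis. We write $s_g$ for the slope of a move $g$. A *word* is a finite composition of moves, defined where each step is defined.

**Knots.** A *knot* consists of an interval $U=[c-r,c+r]\subset(0,1)$ on one axis and two words $f_1,f_2$ from that axis to itself, both defined on $U$, such that

$$|f_i(z)-z|<r/100\quad(z\in U,\ i=1,2),\qquad f_1f_2\ne f_2f_1\ \text{ as affine maps.}$$

The *core* of the knot is $(c-r/2,c+r/2)$.

**Rigidity.** An oblique model is *rigid* if every point of $X\sqcup Y$ is carried by some word, possibly empty, into the core of some knot. In particular, the domains of the moves then cover both axes.

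### 3.3 Rigidity of the BSP-Tree process

Take $a=10^{-3}$ and cut the square along

$$g_-(x)=x-a,\qquad g_+(x)=x+a,\qquad g_0(x)=(1+a)x+2a.$$

The words $g_-^{-1}g_+(x)=x+2a$ and $g_+^{-1}g_0(x)=(1+a)x+a$ form a knot on $[0.1,0.9]$. Powers of $g_-^{-1}g_+$ or $g_+^{-1}g_-$ carry each point of $X$ into its core, and one move carries each point of $Y$ into $X$. This model is therefore rigid, and the same argument applies to all small perturbations of the three lines.

For large budgets, rigidity is typical (proof in Supplementary Material A).

**Proposition 1.** *The BSP-Tree partition is rigid with positive probability for every $\tau>0$. As $\tau\to\infty$, this probability is $1-O(\tau^{-1}\log^8\tau)$.*

### 3.4 Stability of straight cuts

Suppose that each point $z$ of the axes is displaced by a small amount $u(z)$. To first order, the edge with move $g$ stays straight when $u(g(z))-s_gu(z)$ is affine in $z$. The next result says that in a rigid model this forces $u$ to be affine, with a linear error bound. We also need its integrated form, which is the case $m=2$ (proof in Supplementary Material B).

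**Proposition 2.** *Fix a rigid model, $m\in\{1,2\}$, and compact intervals $X_0\subset X$ and $Y_0\subset Y$. There are compact intervals $K_g$ in the domains of the moves, and a constant $C$, with the following property.*

*Let $u:X\sqcup Y\to\mathbb R$ be bounded and measurable. Suppose that for each move $g$ there is a polynomial $q_g$ of degree at most $m$ with*

$$|u(g(z))-s_g^m\,u(z)-q_g(z)|\le\delta\qquad(z\in K_g).\tag{1}$$

*Then, on each of $X_0$ and $Y_0$, the function $u$ is within $C\delta$ of a polynomial of degree at most $m$. If $X_0,Y_0\subset(0,1)$, all the $K_g$ can be taken inside $(0,1)$.*

## 4 Estimation for Rigid Partitions

Our main result is the following (proof in Supplementary Material C).

**Theorem 1.** *Let $a_n\to\infty$ arbitrarily slowly. There is a randomized polynomial-time algorithm, with inputs $R$ and $a_n$ only, that has the following property. For each fixed rigid model, with probability $1-O(n^{-2})$, it returns coordinates $\hat\xi_i,\hat\eta_j$, a graphon $\hat W$ and exactly one line $\check g_e$ for each edge, such that, up to reflections of the axes:*

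*(i) The coordinates and the graphon satisfy*

$$\max_i|\hat\xi_i-\xi_i|,\quad\max_j|\hat\eta_j-\eta_j|,\quad\|\hat W-W\|_{L^1}\ \le\ a_n\frac{\log n}{n}.$$

*(ii) There are affine maps $\alpha,\beta$, within $n^{-1}\log^3n$ of the identity on $[0,1]$, with*

$$\max_e\ \sup_{[0,1]}\,|\check g_e-\beta\circ g_e\circ\alpha|\ \le\ \frac{\log^3n}{n^{3/2}}.$$

The same $\alpha$ and $\beta$ serve for all edges. Hence every ratio $s_e/s_{e'}$ of two slopes is estimated with error $O(n^{-3/2}\log^3n)$.

> **Algorithm 1. Recovering a rigid model**
>
> Steps 1–3 use only the first half of the rows.
>
> 1. Smooth the matrix, and obtain rough coordinates and edges.
> 2. Repeatedly halve the errors in the rank of each node and in the ranks at which it crosses the edges.
> 3. Solve a linear program for a change of coordinates that straightens all edges.
> 4. Locate the remaining rows, and measure where they cross the edges. Solve a second linear program to remove the bias of these measurements.

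Step 3 uses Proposition 2 with $m=1$. In Step 4, each measurement has an error of about $1/n$, so averaging over the rows would give $n^{-3/2}$ if there were no bias. The bias, however, is itself of order $1/n$ and is an irregular function of position. We randomize the data so that all edges have the same contrast. The bias then depends on the position on each axis but not on the edge, and Proposition 2 with $m=2$ separates it from the lines.

## 5 Applications

### 5.1 Posterior contraction

Theorem 1 transfers to the Bayesian procedure of [4] (proof in Supplementary Material D). We regard the data for different $n$ as corners of one infinite array.

**Theorem 2.** *Use the BSP-Tree prior with any budget, and let $a_n\to\infty$. For prior-almost every rigid model, the following holds almost surely. With posterior probability tending to one, the graphon, coordinates and edge lines of a posterior draw satisfy (i) and (ii) of Theorem 1, with all bounds multiplied by $3$.*

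By Proposition 1, the models not covered have prior probability $O(\tau^{-1}\log^8\tau)$.

### 5.2 Optimality and comparison with axis-aligned cuts

The following lower bounds apply to all estimators (proof in Supplementary Material E). Part (a) is the known barrier [13], included for comparison.

**Proposition 3.**

*(a) In an axis-aligned model, shifting the vertical edges at one abscissa by $h$ changes the law of $R$ by $O(h\sqrt n)$ in total variation.*

*(b) For each oblique model there is $c>0$ such that every estimator has $\max_i|\hat\xi_i-\xi_i|\ge c\log n/n$, under both reflections, with probability tending to one. This holds even if $W$ and all $\eta_j$ are given.*

*(c) Replacing $W(x,y)$ by $W((1-h)x,y)$, where $0<h<1$, changes the law of $R$ by at most $nh$ in total variation.*

*(d) Among partitions with at least two cuts, there is no set of positive prior probability on which an estimator recovers the set of slope ratios with Hausdorff error $o_P(n^{-3/2}/\log n)$.*

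Part (b) shows that the coordinate rate is sharp. Part (c) shows that the maps $\alpha,\beta$ cannot be dropped from Theorem 1. Part (d) shows that the exponent $3/2$ is sharp.

## 6 Conclusions

Oblique cuts change what can be learned from one network. For rigid partitions, the straightness of the cuts determines the hidden coordinates at rate $\log n/n$, and the shape of the partition at rate $n^{-3/2}$ up to logarithms. A polynomial-time estimator and the BSP-Tree posterior both attain these rates.

The results are asymptotic, with constants that depend on the partition. They concern the exact posterior, not the convergence of a sampler. They also exclude the mixed direction measure used in the experiments of [4], whose first cut is axis-aligned with a probability that does not vanish as $\tau$ grows.

Two questions remain open: (1) the optimal rates for oblique partitions that are not rigid; (2) the exact logarithmic factor in Theorem 1(ii).

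# Supplementary Material

## A Proof of Proposition 1

The first claim follows from the example in Section 3.3, because $\omega>0$. For the second, rescale so that the process runs on $[0,\tau]^2$ until time $1$.

**Good squares.** Consider a unit square $Q$, with its lower left corner as origin. Call $Q$ *good* if:

- exactly three cuts meet $Q$;
- they are disjoint in $Q$ and run from its left side to its right side, avoiding the corners;
- their lines $g_0,g_1,g_2$ give a knot $g_0^{-1}g_1,\ g_0^{-1}g_2$ on $[0.1,0.9]$.

These conditions hold for a nonempty open set of triples of lines near $y=1/4+x/2$. By self-consistency, a square that is uncut at a time $t_0\le1/2$ is good with conditional probability at least some $c_0>0$.

Take $O(\tau)$ vertical strips of width $1$, with consecutive offsets at most $1/10$ apart, including the two strips along the sides. In the middle third of each strip, place $m=\lceil\log^2\tau\rceil$ equally spaced unit squares. Do the same for horizontal strips, using the transposed definition of good.

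Suppose that every strip contains a good square. Then the cores cover $[1/2,\tau-1/2]$ on both axes. Moreover, one move carries any point into the middle third of the other axis. So the partition is rigid.

**One strip.** Put $t_0=\tau^{-1}\log^4\tau$. The centres of neighbouring squares are at distance of order $\tau/m$. They are therefore in the same block at time $t_0$ with probability at most $e^{-c\log^2\tau}$. If all neighbouring centres are separated, then by convexity all centres lie in different blocks.

An uncut square $Q$ is hit at rate $\Lambda([Q])=O(1)$. Two squares of the strip are hit by the same cut at rate at most $\Lambda([Q]\cap[Q'])=O(m/\tau)$, since $\omega$ is bounded. Hence both are cut by time $t_0$ with probability

$$O(t_0^2+t_0m/\tau)=O(t_0^2).$$

By Markov's inequality for the number of such pairs, more than half of the squares are cut with probability $O(t_0^2)$.

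Outside these events, at least $m/2$ uncut squares lie in different blocks. These blocks evolve independently, so none of the squares is good with probability at most $(1-c_0)^{m/2}$. Summing over the strips bounds the failure probability by $O(\tau t_0^2)=O(\tau^{-1}\log^8\tau)$. ∎

## B Proof of Proposition 2

Relation (1) can be composed. For a word $w$ with slope $s_w$ and a compact subset $N$ of its domain, there is a polynomial $q_w$ of degree at most $m$ with

$$u(w(z))=s_w^m\,u(z)+q_w(z)+O(\delta)\qquad(z\in N),\tag{2}$$

provided that the $K_g$ contain the successive images of $N$. We use finitely many pairs $(w,N)$, chosen independently of $u$, and choose the $K_g$ accordingly. Moves take values in $(0,1)$, which gives the last claim of the proposition. No implied constant depends on $u$, $q_g$ or $\delta$.

**Stage 1: periodicity on a knot.** Normalize the knot so that $U=[-1,1]$, and write $f_i(z)=\lambda_iz+b_i$. Then $|\lambda_i-1|+|b_i|<1/100$, and

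$$f_1f_2-f_2f_1=t:=(\lambda_1-1)b_2-(\lambda_2-1)b_1,\qquad0<|t|<10^{-3}.$$

Let $q_1,q_2$ be the polynomials in (2) for $f_1,f_2$. For $|z|\le0.95$,

$$u(f_1f_2z)=(\lambda_1\lambda_2)^mu(z)+\lambda_1^mq_2(z)+q_1(f_2z)+O(\delta),$$

and likewise with the indices exchanged. If $\kappa_i$ is the coefficient of $z^m$ in $q_i$, then both polynomial parts have $z^m$-coefficient $\lambda_1^m\kappa_2+\lambda_2^m\kappa_1$. Subtracting the two relations gives

$$u(y+t)-u(y)=\ell(y)+O(\delta)\qquad(|y|\le0.9),$$

where $\ell$ has degree at most $m-1$.

Choose a polynomial $P$ of degree at most $m$ with $P(y+t)-P(y)=\ell(y)$. Iterating at most $2/|t|$ times gives $u-P=u_0+O(\delta)$ on $[-0.9,0.9]$, where $u_0$ is bounded, measurable and $|t|$-periodic.

**Stage 2: the periodic part is nearly constant.** Since $t\ne0$, one of the two words, say $z\mapsto\lambda z+b$, has $\lambda\ne1$. By (2), there is a polynomial $q$ of degree at most $m$ with

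$$u_0(\lambda z+b)-\lambda^mu_0(z)=q(z)+O(\delta)\qquad(|z|\le0.8).\tag{3}$$

Apply a moving average of length $|t|$, and then one of length $|t|/\lambda$. The left side of (3) becomes constant. On polynomials of degree at most $m$, these averages are invertible linear maps that fix constants. Hence $q$ is within $O(\delta)$ of a constant on $[-0.8,0.8]$.

Both $u_0(z)$ and $u_0(\lambda z+b)$ run through a full period on this interval. Taking oscillations in (3) gives

$$|1-\lambda^m|\operatorname{osc}(u_0)=O(\delta).$$

Thus $u$ is within $O(\delta)$ of a polynomial of degree at most $m$ on the core.

**Stage 3: propagation.** By rigidity, every point of $X_0\sqcup Y_0$ has a compact neighbourhood that some word maps into a core. By (2), $u$ is within $O(\delta)$ of a polynomial of degree at most $m$ on that neighbourhood.

Choose finitely many of these neighbourhoods whose interiors cover $X_0\sqcup Y_0$. Two polynomials of bounded degree that differ by $O(\delta)$ on a fixed interval differ by $O(\delta)$ on $[0,1]$. Since $X_0$ and $Y_0$ are connected, one polynomial serves on each. ∎

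## C Proof of Theorem 1

The model is fixed, implied constants may depend on it, and $n$ is large. We use $O(n^4)$ concentration bounds, each failing with probability $O(n^{-10})$, and work on the event that all of them hold. The algorithm stops if a step is undefined. Put

$$A=\min(a_n^{1/3},\log\log n),\qquad\varepsilon=A^2\,\frac{\log n}{n}.$$

Sections C.1–C.3 are written for an $n\times n$ matrix. They apply equally to the first $\lfloor n/2\rfloor$ rows, with ranks divided by the number of nodes on the relevant axis.

A *node* $v$ is a row or a column, and $z_v$ is its coordinate. Let $F$ be the empirical distribution function on each axis. By Chernoff's bound, for all intervals $J$ in either axis,

$$\tfrac12n|J|-O(\log n)\le\#\{v:z_v\in J\}\le2n|J|+O(\log n),\qquad\sup_z|F(z)-z|=O\big(\sqrt{\log n/n}\big).\tag{4}$$

A *mask* of density $q$ contains each matrix entry independently with probability $q$. Sections C.1–C.2 read only the entries in a sequence of independent masks, whose densities sum to some $\bar q=o(1)$. An entry of a mask is *fresh* if it belongs to no earlier mask. Chernoff's bound gives the following.

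(M) Among any $D$ entries of a row or column that are consecutive in the true order, at most $2\bar qD+O(\log n)$ belong to some mask.

### C.1 A rough estimate

For $x\in X$, let $d_k(x)$ be the length of the vertical section of $B_k$ at $x$. Call $d(x)=(d_k(x))_k$ the *profile* of $x$. Define profiles on $Y$ by horizontal sections.

**Lemma 1.** *In an oblique model, on each axis, $d$ is either bi-Lipschitz or constant on some interval. In a rigid model it is bi-Lipschitz on both axes.*

*Proof.* The map $d$ is continuous and piecewise affine with finitely many pieces. It is therefore bi-Lipschitz if it is injective.

Suppose that $d(x)=d(x')$ with $x<x'$. The blocks with $d_k(x)>0$ appear in the same order on both vertical lines, since otherwise the interiors of two convex blocks would overlap. The sections at $x$ and $x'$ are thus identical. By convexity, the strip between the lines is a union of rectangles, each inside one block. So $d$ is constant on $[x,x']$, and no move is defined on $(x,x')$. The latter is impossible in a rigid model. ∎

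**Lemma 2.** *Suppose that the model is oblique and $d$ is bi-Lipschitz on both axes. From two masks of density $1/\log n$, one can compute, up to reflections:*

- *all coordinates to within $O(n^{-1/5})$;*
- *the list of edges, with their endpoints to within $O(n^{-1/11})$ and the block on each side;*
- *intensities $\hat p_k=p_k+O(\log n/n)$.*

*Proof.* **Stage 1: smoothing.** We follow [19]. Let $M_{ij}=W(\xi_i,\eta_j)$. Let $\tilde R$ equal $R\log n$ on the first mask and $0$ elsewhere, and put $E=\tilde R-M$. For rows, use the inner product $\langle a,b\rangle=n^{-1}\sum_ja_jb_j$ and its norm. By Hoeffding's inequality, for $i\ne k$,

$$|\langle\tilde R_i,\tilde R_k\rangle-\langle M_i,M_k\rangle|\le n^{-2/5},\qquad|\langle E_i,E_k\rangle|\le n^{-2/5}.$$

Put $\Delta(i,i')=\max_{k\ne i,i'}|\langle\tilde R_i-\tilde R_{i'},\tilde R_k\rangle|$. Call two rows *close* if their coordinates differ by at most $n^{-1/2}$. By (4), each row has at least $c\sqrt n$ close rows, and close rows of $M$ differ in $O(\sqrt n)$ entries. Close rows therefore have $\Delta=O(n^{-2/5})$. Conversely, testing against a row close to $i$ and a row close to $i'$ gives

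$$\|M_i-M_{i'}\|^2\le2\Delta(i,i')+O(n^{-2/5}).$$

Let $\hat M_i$ be the average of the $\lceil n^{1/3}\rceil$ rows of $\tilde R$ nearest to $i$ in $\Delta$. Then

$$\|\hat M_i-M_i\|^2=O(n^{-2/5}+n^{-1/3}\log^2n)\le n^{-1/4}.$$

**Stage 2: labels and profiles.** All but a fraction $n^{-1/8}$ of the entries of $\hat M$ are within $n^{-1/16}$ of the truth. List the multiples of $n^{-1/16}$ that are within $2n^{-1/16}$ of at least $n^2/\log n$ entries. They form $K$ clusters, one within $3n^{-1/16}$ of each $p_k$. The clusters are found by joining values that are less than $1/\log n$ apart.

Label each entry by its nearest cluster. A fraction $O(n^{-1/4})$ of each row is mislabelled, so the label frequencies give $\hat d_v=d(z_v)+O(n^{-1/4})$. Treat the columns in the same way. Stages 1 and 2 work for every oblique model.

**Stage 3: ordering.** Put $\rho=n^{-1/5}$, and join two nodes of one axis when $|\hat d_v-\hat d_{v'}|\le\rho$. Joined nodes are within $C\rho$ of each other, and nodes within $c\rho$ are joined.

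Suppose that $z_{v_0}\le z_v\le z_{v'}-C'\rho$. A shortest path from $v_0$ to $v'$ passes within $C\rho$ of $z_v$. From there, $v$ can be reached in $O(1)$ steps, while $v'$ needs at least $C'/C-1$ steps. So for large $C'$, the node $v'$ is farther from $v_0$ in the graph than $v$ is. The same holds in the other direction.

A node $v_1$ farthest from an arbitrary $v_0$ is therefore within $O(\rho)$ of an end of the axis. Sorting by graph distance from $v_1$ gives all ranks to within $O(n\rho)$, up to reflection. Use the normalized ranks as coordinates.

**Stage 4: blocks and edges.** In these coordinates, divide the square into cells of side about $n^{-1/10}$. Give each cell its most frequent label, and let $\hat B_k$ be the union of the cells labelled $k$. Only a fraction $o(1)$ of any cell is mislabelled. Hence $\hat B_k$ lies within $O(n^{-1/10})$ of $B_k$, and contains every point at depth $Cn^{-1/10}$ inside $B_k$.

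Since the blocks are convex polygons, the set of points within $n^{-1/11}$ of both $\hat B_k$ and $\hat B_l$ is within Hausdorff distance $O(n^{-1/11})$ of $B_k\cap B_l$. It is empty when that intersection is empty. Declare an edge when its diameter exceeds $1/\log n$, and take a farthest pair of points as endpoints. The centroids of $\hat B_k$ and $\hat B_l$ identify the two sides.

Finally, let $\hat p_k$ be the average of the fresh entries of the second mask in those cells of $\hat B_k$ that are at least $1/\log n$ from all other $\hat B_l$. By (M), there are at least $cn^2/\log n$ such entries. They are conditionally independent with mean $p_k$, so Hoeffding's inequality gives the claim. ∎

### C.2 Refining the ranks

From now on the model is rigid. The domain of a move contains an end of its axis exactly when the edge ends on the corresponding side of the square, away from the corners and from all other edges. This can be read from Lemma 2, using the threshold $1/\log n$.

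Shorten the estimated domain by $1/\log n$ at each end that is not of this kind. Call $(v,g)$ a *crossing* if the rough coordinate of $v$ lies in the shortened domain of $g$. Crossings have two properties.

- For a crossing, the corresponding point of the edge is at distance at least $c/\log n$ from every third block.
- For any fixed compact subset of the domain of $g$, every node $v$ in that subset gives a crossing $(v,g)$.

Define the ranks $r(v)=nF(z_v)$ and $r_g(v)=nF(g(z_v))$.

**Lemma 3.** *One can compute $r(v)$ for all nodes, and $r_g(v)$ for all crossings, to within $A\log n$.*

*Proof.* Lemma 2 gives estimates $\hat r,\hat r_g$ with errors at most $n^{11/12}$. We show how to halve an error bound $D$ whenever $A\log n\le D\le n^{11/12}$. This round uses a mask of density $q=\sqrt A\log n/D$. Over all rounds, these densities sum to at most $2A^{-1/2}$.

*Crossing ranks.* For a crossing $(v,g)$, let $T$ be the set of nodes $w$ on the other axis with $|\hat r(w)-\hat r_g(v)|\le3D$. Nodes below this window have $z_w\le g(z_v)$, and nodes above it have $z_w>g(z_v)$.

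Nodes of $T$ have true rank within $5D$ of $r_g(v)$, so they lie within $O(D/n)$ of $g(z_v)$. Their entries with $v$ therefore have only two possible means: $p^-$ when $z_w\le g(z_v)$, and $p^+$ otherwise. Write $R_{vw}$ for these entries, and put

$$\hat r_g^{\,\mathrm{new}}(v)=\#\{w:\hat r(w)<\hat r_g(v)-3D\}+\frac1q\sum_{\substack{w\in T\\(v,w)\text{ fresh}}}\frac{R_{vw}-\hat p^+}{\hat p^--\hat p^+}.$$

Condition on the coordinates and on the earlier rounds. By (M), earlier masks contain only $o(D)$ of the entries indexed by $T$. The second term thus has mean $\#\{w\in T:z_w\le g(z_v)\}+o(D)$. By Bernstein's inequality, its deviation from the mean is

$$O\big(\sqrt{D\log n/q}+\log n/q\big)=O(DA^{-1/4}).$$

So the new error is $o(D)$, uniformly over crossings and rounds.

*Node ranks.* For a node $v$, consider the nodes $v'$ on the same axis with $|\hat r(v')-\hat r(v)|\le3D$. All other nodes are correctly ordered against $v$ by $\hat r$. The domains form an open cover of the axis, so some move $g$ makes all these $(v',g)$ crossings.

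Order each such $v'$ against $v$ by comparing the values of $\operatorname{sign}(s_g)\,\hat r_g^{\,\mathrm{new}}$. A mistake requires $|r_g(v')-r_g(v)|=o(D)$. By (4) and $D\ge A\log n$, this forces $|z_{v'}-z_v|=o(D/n)$, which holds for only $o(D)$ nodes. Counting the nodes placed below $v$ therefore gives $r(v)$ to within $o(D)$. ∎

### C.3 Straightening the edges

**Lemma 4.** *One can compute all coordinates, and a line $\hat g_e$ for each edge, with uniform error $O(\varepsilon)$.*

*Proof.* Round $\hat r(v)/n$ and $\hat r_g(v)/n$ to the grid $\{0,1/n,\dots,1\}$, and call the results $x_v$ and $y_{v,g}$. Then

$$x_v=F(z_v)+o(\varepsilon),\qquad y_{v,g}=F(g(z_v))+o(\varepsilon).$$

Let $\tilde s_g$ be the slope through the two points $(x_v,y_{v,g})$ with extreme $x_v$. By (4), $\tilde s_g=s_g+o(\sqrt\varepsilon)$.

Find a function $\phi$ on the grid of each axis, and numbers $\sigma_g,b_g$, that satisfy the linear constraints

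$$\phi(0)=0,\quad\phi(1)=1,\quad|\phi(x)-x|\le\sqrt\varepsilon,\quad|\phi(x)-\phi(x')|\le2|x-x'|+\varepsilon,\quad|\sigma_g|\le\sqrt\varepsilon,$$

$$|\phi(y_{v,g})-\tilde s_g\phi(x_v)-\sigma_gx_v-b_g|\le\varepsilon\quad\text{for every crossing.}\tag{5}$$

By (4), one solution is given by $\sigma_g=s_g-\tilde s_g$ and $b_g=g(0)$, with $\phi(k/n)$ the $k$-th smallest coordinate for $0<k<n$.

Take any solution and put $u(z)=\phi(F(z))-z$. Then $u=O(\sqrt\varepsilon)$, and $u$ varies by $O(\varepsilon)$ over distances $O(\varepsilon)$. Both $(\tilde s_g-s_g)u(z)$ and $\sigma_g(F(z)-z)$ are $O(\varepsilon)$. Hence (5) gives, at each crossing $z=z_v$,

$$u(g(z))-s_gu(z)=\hat g(z)-g(z)+O(\varepsilon),\qquad\hat g(z):=(\tilde s_g+\sigma_g)z+b_g.\tag{6}$$

Neighbouring nodes are $O(\log n/n)$ apart, so (6) holds throughout any fixed compact subinterval of the domain of $g$.

Apply Proposition 2 with $m=1$, $X_0=X$ and $Y_0=Y$. It shows that $u$ is within $O(\varepsilon)$ of an affine function on each axis. Since $u(0)=u(1)=0$, we obtain $u=O(\varepsilon)$. Thus $\phi(x_v)=z_v+O(\varepsilon)$, and (6) gives $\hat g=g+O(\varepsilon)$. ∎

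**The graphon.** Let $\hat W=\hat p_k$ at points that lie on the correct side of $\hat g_e$ for every edge $e$ of $B_k$. Resolve gaps and overlaps arbitrarily. The block is correct outside $O(\varepsilon)$-neighbourhoods of the lines, so $\|\hat W-W\|_{L^1}=O(\varepsilon)$.

### C.4 Removing the bias

Run Sections C.1–C.3 on the first half of the rows. Condition on their successful outcome and on all $\eta_j$. The remaining $n'=\lceil n/2\rceil$ rows are then independent and identically distributed. Put

$$L=\frac{\log^2n}{n},\qquad\delta=\frac{(\log n)^{11/4}}{n^{3/2}},$$

and note that $\varepsilon=o(L)$. The word *grid* still refers to $\{0,1/n,\dots,1\}$.

**Locating the remaining rows.** Let $w(x)=(W(x,\eta_j))_j$ and $\hat w(x)=(\hat W(x,\hat\eta_j))_j$. Using the Euclidean norm, let $\hat\xi_i$ minimize $|R_i-\hat w(x)|^2$ over the grid. By (4) and Lemmas 1 and 4,

$$|\hat w(x)-w(x)|^2=O(n\varepsilon),\qquad cn|x-x'|-O(\log n)\le|w(x)-w(x')|^2\le O(n|x-x'|+\log n).$$

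Let $x_0$ be the grid point nearest to $\xi_i$. By Hoeffding's inequality, for all grid points $x$,

$$\big|(R_i-w(\xi_i))\cdot(\hat w(x)-\hat w(x_0))\big|\le O(\sqrt{\log n})\,|\hat w(x)-\hat w(x_0)|.$$

Comparing the objective at $\hat\xi_i$ and at $x_0$ now gives $|\hat w(\hat\xi_i)-\hat w(x_0)|^2=O(n\varepsilon)$. Hence $\hat\xi_i=\xi_i+O(\varepsilon)$. Since $\varepsilon=o(a_n\log n/n)$, this completes the proof of Theorem 1(i).

Define the bias $\mu(x)=\mathbb E[\hat\xi_i-x\mid\xi_i=x]$. It satisfies $|\mu|\le L$.

**An ideal measurement.** Let $\gamma=\frac12\min_{k\ne l}|\hat p_k-\hat p_l|$. For $y\in[0,1]$, take independent signs $V_j^*\in\{\pm1\}$ with mean $\gamma$ if $\eta_j\le y$, and mean $-\gamma$ otherwise. Let $y^*(y)$ be the smallest grid point $t$ that maximizes $\sum_{j:\hat\eta_j\le t}V_j^*$.

Between $y+L/4$ and any $t\ge y+L/2$, this sum gains at least $c\log^2n$ terms, all with mean $-\gamma$. The situation to the left of $y$ is symmetric. By Hoeffding's inequality, $|y^*(y)-y|\le L/2$ with probability $1-O(n^{-10})$.

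Define $\nu(y)=\mathbb E[y^*(y)-y]$, so that $|\nu|\le L$. The function $\nu$ does not depend on any edge.

**The actual measurement.** Let $I_e$ be the estimated projection of the edge $e$ to $X$, shortened by $1/\log n$ at both ends. Let $p^-$ and $p^+$ be the intensities below and above $e$. For each remaining row $i$ and edge $e$, draw conditionally independent signs $V_j$ with

$$\mathbb E[V_j\mid R]=\gamma\,\frac{2R_{ij}-\hat p^--\hat p^+}{\hat p^--\hat p^+}\in[-1,1].$$

If $\hat\xi_i\in I_e$, let $\hat y_{i,e}$ be the smallest maximizer of $\sum_{j:\hat\eta_j\le t}V_j$ among the grid points $t$ with $|t-\hat g_e(\hat\xi_i)|\le L$.

Condition on $\xi_i=z\in I_e$. There are $O(\log^2n)$ columns with $|\hat\eta_j-g_e(z)|\le2L$. Their signs are independent, and their means are within $O(\log n/n)$ of the ideal means for $y=g_e(z)$. These signs can thus be coupled with the ideal ones so that all agree with probability $1-O(n^{-1}\log^3n)$.

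If $z$ is at least $L$ from the ends of $I_e$, it follows that, with probability $1-O(n^{-1}\log^3n)$, the measurement $\hat y_{i,e}$ is defined and equals $y^*(g_e(z))$. The residual $\hat y_{i,e}-\hat g_e(\hat\xi_i)$, taken as $0$ when undefined, is bounded by $L$. Its conditional mean is therefore

$$g_e(z)-\hat g_e(z)+\nu(g_e(z))-\hat s_e\,\mu(z)+o(\delta),\tag{7}$$

where $\hat s_e$ is the slope of $\hat g_e$. This uses only linearity of expectation, so $\hat y_{i,e}$ and $\hat\xi_i$ need not be independent.

**Averaging.** For grid points $x\in I_e$, compute

$$S_e(x)=\frac1{n'}\sum_i\mathbf 1\{\hat\xi_i\in I_e,\ \hat\xi_i\le x\}\,\big(\hat y_{i,e}-\hat g_e(\hat\xi_i)\big).$$

By Hoeffding's inequality, $S_e(x)$ is within $O(L\sqrt{\log n/n})=o(\delta)$ of its mean. That mean is the integral of (7) over $I_e\cap[0,x]$, up to an error $O(L^2)$ from coordinates within $L$ of the ends of this interval.

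Define $H$ on $X\sqcup Y$ by $H(x)=\int_0^x\mu$ on $X$, and $H(y)=\int_0^y\nu$ on $Y$. This function is $L$-Lipschitz, so replacing $g_e$ by $\hat g_e$ in $H(g_e(x))/s_e$ costs $O(L\varepsilon)$. We obtain

$$S_e(x)=\frac{H(\hat g_e(x))}{\hat s_e}-\hat s_eH(x)+Q_e(x)+o(\delta),\tag{8}$$

where $Q_e$ is a polynomial of degree at most $2$ with $Q_e'=g_e-\hat g_e$.

**The second linear program.** Find a function $\check H$ that, on each axis, vanishes at $0$, is $L$-Lipschitz and is linear between grid points. Find also polynomials $\check Q_e$ of degree at most $2$, such that

$$\Big|S_e(x)-\frac{\check H(\hat g_e(x))}{\hat s_e}+\hat s_e\check H(x)-\check Q_e(x)\Big|\le\delta\tag{9}$$

for all edges $e$ and grid points $x\in I_e$. By (8), the grid interpolant of $H$ together with the $Q_e$ is a solution. Take any solution and output

$$\check g_e=\hat g_e+\check Q_e'.$$

Put $u=\check H-H$, which is $2L$-Lipschitz and bounded by $2L$. Combining (8) and (9) gives

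$$u(g_e(x))-s_e^2\,u(x)=-s_e(\check Q_e-Q_e)(x)+O(\delta)\tag{10}$$

at the grid points of $I_e$. The polynomial on the right is $O(L)$ there, so its coefficients are $O(L)$. Hence (10) extends to all of $I_e$.

Dividing (10) by $-s_e^2$ gives the corresponding relation for the move $g_e^{-1}$. For large $n$, the interval $I_e$ contains any fixed compact subset of the open projection of $e$.

Choose $X_0,Y_0\subset(0,1)$ to contain the projections of the middle third of every edge. Proposition 2 with $m=2$ gives polynomials $P_X,P_Y$ of degree at most $2$ that are within $O(\delta)$ of $u$ on $X_0$ and $Y_0$ respectively. Their coefficients are $O(L)$. By (10),

$$\check Q_e-Q_e=s_eP_X-\frac{P_Y\circ g_e}{s_e}+O(\delta)$$

on a fixed interval. The error term is itself a polynomial of degree at most $2$, so its derivative is $O(\delta)$ on $[0,1]$. Differentiating gives

$$\check g_e-g_e=s_eP_X'-P_Y'\circ g_e+O(\delta).$$

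Finally, set $\alpha(x)=x+P_X'(x)$ and $\beta(y)=y-P_Y'(y)$. These affine maps are within $O(L)$ of the identity, and

$$\check g_e=\beta\circ g_e\circ\alpha+O(\delta+L^2).$$

This proves (ii).

The algorithm consists of matrix products, graph searches, searches over grids of polynomial size, $O(\log n)$ rounds of counting and two linear programs of polynomial size. It therefore runs in polynomial time. ∎

## D Proof of Theorem 2

Work under the joint law of the model, the coordinates and the infinite array. Let $\mathcal F_n$ be generated by the $n\times n$ corner and by all the randomization of the algorithm. The randomization does not affect the posterior. Let $G$ be the event that the model is rigid.

We first show that $G$ is $\mathcal F_\infty$-measurable up to a null set. Almost surely, the model is oblique and has distinct intensities. By the Borel–Cantelli lemma, Stages 1–2 of Lemma 2 recover, in the limit, the law of the profile of a uniform point on each axis.

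If either law has an atom, then the model is not rigid, by Lemma 1. If neither has an atom, then both profile maps are bi-Lipschitz. Lemma 2 then recovers the partition up to reflections, and this decides whether it is rigid. By martingale convergence, $\mathbb P(G\mid\mathcal F_n)\to\mathbf 1_G$ almost surely.

Let $E_n$ be the event that the model is rigid and the conclusion of Theorem 1 fails at size $n$. By Theorem 1 and the Borel–Cantelli lemma, $\mathbf 1_{E_n}\to0$ almost surely.

We use the following result [1, Theorem 2]: if uniformly bounded variables $Z_n$ tend to $0$ almost surely and $(\mathcal F_n)$ is increasing, then $\mathbb E[Z_n\mid\mathcal F_n]\to0$ almost surely. It gives $\mathbb P(E_n\mid\mathcal F_n)\to0$ almost surely.

Thus, almost surely on $G$, the output of the algorithm is eventually within the bounds of Theorem 1 of the truth. With posterior probability tending to one, it is also within these bounds of a posterior draw.

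The triangle inequality gives (i). For (ii), compose one pair of rescalings with the inverse of the other. All four maps tend to the identity, so the bounds grow by a factor of at most $2+o(1)$. Fubini's theorem turns this into the statement for prior-almost every rigid model. ∎

## E Proof of Proposition 3

**(a)** Extend the vertical edges to full lines. The data depend on $\xi_i$ only through the strip that contains it. The shift changes two strip probabilities by $h$, which gives squared Hellinger distance $O(h^2)$ per row. The total variation distance is therefore $O(h\sqrt n)$.

**(b)** Place $\lfloor1/\ell\rfloor$ disjoint intervals of length $\ell=4c\log n/n$ in $X$. Call such an interval $I$ *blank* if no segment $I\times\{\eta_j\}$ meets an edge. For small $c$, each interval is blank with probability at least $(1-C\ell)^n\ge n^{-1/4}$.

Changing one $\eta_j$ changes the number of blank intervals by $O(1)$, so by the Efron–Stein inequality this number has variance $O(n)$. Hence there are at least $n^{2/3}$ blank intervals with probability tending to one. The number $N$ of rows in blank intervals then tends to infinity in probability.

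Condition on $R$, on all $\eta_j$, and on the interval containing each $\xi_i$. The coordinates of these $N$ rows are independent and uniform on their intervals. For either reflection, they are all estimated to within $\ell/4$ with probability at most $2^{-N}$.

**(c)** The replacement amounts to drawing each $\xi_i$ uniformly from $[0,1-h]$. This law is at total variation distance $h$ from the uniform law on $[0,1]$.

**(d)** Put $h=h_n=n^{-3/2}/\log n$. Increase the slope of the last cut by $h$, keeping its intercept fixed. We first show that the law of $R$ changes by $o(1)$ in total variation.

Reveal all $\eta_j$ and the block label of every entry, which can only increase the distance. Given the $\eta_j$, the label vectors of the rows are independent. The probability of a label vector is the length of an interval, namely the intersection of the corresponding horizontal sections of blocks.

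Each section changes by a set of length $O(h)$. So the old and new lengths $\ell,\ell'$ of this intersection differ by $O(h)$, and

$$(\sqrt\ell-\sqrt{\ell'})^2\le C\ell\min(1,h^2/\ell^2)+C\ell'\min(1,h^2/\ell'^2).\tag{11}$$

Let $x$ be uniform, and let $\ell(x)$ be the length of the interval of points with the same label vector as $x$. We claim that

$$\mathbb P(\ell(x)\le t)=O(n^2t^2).$$

We may assume that $t$ is small. Suppose first that $x$ is at least $Ct$ from $0$, from $1$ and from the abscissae of all endpoints of edges. Then a horizontal line meets at most one edge above $[x-t,x+t]$. So $\ell(x)\le t$ requires two different lines $y=\eta_j$ to meet edges there, which has probability $O(n^2t^2)$. The remaining $x$ have measure $O(t)$. For them at least one such line is required, which has probability $O(nt)$. This proves the claim, and the same argument applies to the perturbed model.

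Summing (11) over label vectors and using the claim, the expected squared Hellinger distance for one row is at most

$$C\int_h^\infty\min(1,n^2t^2)\,\frac{h^2}{t^3}\,dt=O(n^2h^2\log n).$$

For $n$ rows it is $O(n^3h^2\log n)=O(1/\log n)$, so the total variation distance tends to zero. On the other hand, for almost every model, the set of slope ratios changes by at least $ch$ in Hausdorff distance, where $c>0$ depends on the model.

Now suppose that an estimator has error $o_P(h_n)$ on a set of positive prior probability. The slope of the last cut has a conditional density given the other parameters. Fixing those parameters suitably therefore leaves a set $S$ of slopes with positive Lebesgue measure.

By Egorov's theorem, we can shrink $S$ so that the convergence of the estimator, the convergence in total variation and the constant $c$ are all uniform on $S$. By Steinhaus's theorem, $S$ contains two slopes that differ by exactly $h_n$, for every large $n$. The estimator distinguishes the two corresponding models with probability tending to one, although their total variation distance tends to zero. This is a contradiction. ∎
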